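# Randomization buys a square root with improving agents: tight mistake bounds for online learning on a graph

Claude

*Autonomous unpublished manuscript*

## Abstract

When agents improve in response to a published classifier, the learner may find out that an agent moved to a false positive without finding out which one. Sharma and Sun (2025) study this problem on graphs of maximum degree $\Delta$. They give conservative deterministic learners whose mistake bounds are linear in $\Delta$, and ask whether randomization removes this factor. We show that the optimal expected number of mistakes is

$$\Theta\Big(\mathsf{OPT}+\sqrt{\Delta\cdot\mathsf{OPT}\cdot\log|\mathcal H|}+\sqrt{\Delta}\,\log|\mathcal H|\Big)$$

for $|\mathcal H|\ge\Delta^5$, compared with $\Theta(\Delta(\mathsf{OPT}+\log|\mathcal H|))$ for deterministic learners. In the realizable setting, then, the factor can be improved to $\sqrt\Delta$ and no further. For classes of Littlestone dimension $d$, the randomized bound remains tight with $d\log\Delta$ in place of $\log|\mathcal H|$. Here $\mathsf{OPT}$ counts the agents that the best concept misclassifies either before or after they move. If only errors after the move are counted, we show that every learner can be forced into $\Omega(|\mathcal H|)$ mistakes even when $\Delta=3$ and some concept makes none.

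## 1 Introduction

Consider a lender that publishes the applicant profiles it will approve. An unqualified applicant changes their finances to match one of these profiles, receives a loan, and defaults. The lender now knows that some approved profile within this applicant's reach is bad. It could locate that profile by approving fewer profiles next time. But the list is published before the next applicant arrives, and a shorter list may turn away someone who is qualified.

Sharma and Sun (2025) formalize this problem as an online version of *learning with improvements* (Attias et al., 2025). Agents are vertices of a graph of maximum degree $\Delta$ and can move to neighboring vertices. Their learner accepts a vertex only when a $\Delta/(\Delta+1)$ supermajority of the remaining concepts does. It makes at most $(\Delta+1)\log|\mathcal H|$ mistakes in the realizable setting, and they state the bound $O(\Delta(\mathsf{OPT}+\log|\mathcal H|))$ for a weighted version. Their lower bounds apply only to deterministic learners. They leave open whether a randomized learner can avoid the factor $\Delta$.

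We determine how much of the factor can be avoided. The following heuristic explains the answer. The troublesome vertices are those rejected by about a $1/\Delta$ fraction of the concepts. Suppose that in a $\rho$ fraction of the rounds the learner rejects a random half of them. Against unqualified agents, it then pays about $1/\rho$ mistakes per bit of information about the target. Against qualified agents, whose labels carry about $1/\Delta$ bits each, it pays about $\rho\Delta$ mistakes per bit. The two costs balance at $\sqrt\Delta$.

### 1.1 Contributions

- **A randomized conservative learner.** In Section 3, for every $1\le\alpha\le\sqrt\Delta$, we obtain $O(\alpha\,\mathsf{OPT}+(\Delta/\alpha)\log|\mathcal H|)$ expected mistakes, regardless of the number of rounds. We extend this to infinite classes of finite Littlestone dimension.

- **Matching lower bounds.** In Section 4 we prove that this entire trade-off is optimal up to constants, even against an oblivious adversary. In particular, every randomized learner can be forced into $\Omega(\sqrt\Delta\log|\mathcal H|)$ mistakes in the realizable setting. We also raise the deterministic realizable lower bound of Sharma and Sun from $\Delta-1$ to the tight $\Omega(\Delta\log|\mathcal H|)$.

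- **The role of the benchmark.** In Section 5 we show that no bound of the form $g(\Delta)(\mathsf{OPT}+\log|\mathcal H|)$ is possible if concepts are charged only for errors after the agent moves. The agnostic bound of Sharma and Sun therefore cannot hold under that reading of $\mathsf{OPT}$, for any algorithm.

### 1.2 Related work

The closest subsequent work is by Ashkezari and Ben-David (2026). They characterize deterministic realizable learning when the learner sees the agent *before* choosing its classifier. Hutton, Melrod and Shao (2026) study randomized learners facing agents who manipulate rather than improve. We compare these settings with ours in Remark 2.1 and Section 4.4. Appendix A credits the techniques we build on.

## 2 Model

The learner knows a graph $G=(V,E)$ of maximum degree at most $\Delta$ and a class $\mathcal H\subseteq\{0,1\}^V$. Let $\Gamma(x)$ consist of $x$ and its neighbors, and put $D=\Delta+1$. A classifier $h$ *accepts* $v$ if $h(v)=1$ and *rejects* it otherwise. A vertex is *positive* or *negative* according to an unknown ground truth $f^*:V\to\{0,1\}$. The setting is *realizable* if $f^*\in\mathcal H$.

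An agent $x$ stays in place if it is accepted or has no accepted neighbor. Otherwise it may move to any accepted neighbor. The improvement loss $\mathrm{Loss}(x;h)$ is $1$ if $h$ and $f^*$ disagree at some possible final position of $x$, and $0$ otherwise.

The adversary fixes $f^*$ and a finite sequence of agents $x_1,\dots,x_T$. In round $t$ the learner publishes a classifier $\hat h_t$, which may be drawn at random and need not lie in $\mathcal H$. It then observes $x_t$, the label $f^*(x_t)$, and the mistake bit $\mathrm{Loss}(x_t;\hat h_t)$. It does not observe where the agent went. We write $M$ for the total number of mistakes.

**Remark 2.1.** Sharma and Sun describe the learner as seeing $x_t$ first. However, their algorithms choose $\hat h_t$ without using $x_t$, and their lower bound chooses $x_t$ after $\hat h_t$. We follow the order used in those results. In the other order the learner can stop the agent from moving, so the degree factor already disappears for deterministic realizable learning (Ashkezari and Ben-David, 2026, Observation 1).

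We say that $h$ *errs* on $x$ if $h(x)\ne f^*(x)$ or $\mathrm{Loss}(x;h)=1$, and define

$$\mathsf{OPT}=\min_{h\in\mathcal H}\big|\{t: h\text{ errs on }x_t\}\big|.$$

Realizable sequences have $\mathsf{OPT}=0$. We use two immediate facts throughout.

- **(F1)** If $x$ is positive, then $h$ errs exactly when it rejects $x$, and $\mathrm{Loss}(x;h)=1$ only if it rejects $x$.
- **(F2)** If $x$ is negative, then $h$ errs exactly when $\mathrm{Loss}(x;h)=1$, and this happens exactly when $h$ accepts a negative vertex of $\Gamma(x)$.

Our main result is the following.

**Theorem 2.2.** *Let $\Delta\ge8$ and $L\ge0$ be integers. Consider either*

1. *classes of size at most $N$, where $N\ge\Delta^5$, and put $K=\ln N$; or*
2. *classes of Littlestone dimension at most $d$, where $d\ge5$, and put $K=d\ln\Delta$.*

*In the worst case over such classes and over graphs of maximum degree at most $\Delta$, the minimax expected number of mistakes on sequences with $\mathsf{OPT}\le L$ is*

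$$\Theta\big(L+\sqrt{\Delta LK}+\sqrt\Delta\,K\big).$$

*The implied constants are absolute. The upper bound is attained without knowledge of $L$ or $T$. For $L=0$ the lower bound holds on realizable sequences.*

## 3 A randomized risk-averse majority vote

Our learner replaces the supermajority threshold with a soft random one. After a mistake on a negative agent, it rewards concepts that rejected the vertices which its coins happened to accept.

Fix $\alpha\in[1,\sqrt D]$ and set

$$s=\frac1{20\alpha},\qquad \eta=\frac{\alpha^2}{10D},\qquad\gamma=\frac{\alpha}{40D},\qquad\beta=\frac{10}\gamma=\frac{400D}\alpha .$$

**Algorithm 1 (randomized risk-averse majority vote).** Maintain a probability vector $p$ with positive entries on a finite pool of classifiers, initially uniform on $\mathcal H$. In each round:

1. For each vertex $v$, let $\delta_v=\sum_{h:h(v)=0}p(h)$. Call $v$ *eligible* if $\delta_v\le s$.
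2. Draw $\theta$ uniformly from $(0,s]$. Reject all ineligible vertices. Given $\theta$, accept each eligible $v$ independently with probability
$$r_v(\theta)=\frac{\theta^2}{\theta^2+\delta_v^2}.$$
Let $X_v$ indicate that $v$ is accepted. Publish this classifier and observe the agent $x$.
3. If $x$ is positive, set $u(h)=-\eta\,\mathbf 1[h(x)=0]$.
4. If $x$ is negative and there is no mistake, set $u(h)=0$.
5. If $x$ is negative and there is a mistake, let $R_h$ be the set of eligible vertices of $\Gamma(x)$ rejected by $h$. Put $\kappa(h)=\sum_{v\in R_h}1/\delta_v$ and
$$u(h)=\begin{cases}\dfrac{\gamma s}{\theta}\displaystyle\sum_{v\in R_h}\big(X_v-r_v(\theta)\big)&\text{if }\kappa(h)\le40D,\\[2mm] \gamma&\text{otherwise.}\end{cases}$$
6. Replace $p(h)$ by $p'(h)=p(h)\dfrac{1+u(h)}{1+\bar u}$, where $\bar u=\sum_hp(h)u(h)$.

The update is well defined. For $v\in R_h$ we have $\delta_v\ge p(h)>0$ and $r_v(\theta)\le\theta/(2\delta_v)$. Since $\gamma s=1/(800D)$, Step 5 gives $u(h)\ge-1/40$. Step 3 gives $u(h)\ge-1/10$.

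### 3.1 Analysis of one round

For a negative agent $x$, let $Z$ be the set of eligible negative vertices of $\Gamma(x)$. We say that $h$ is *charged* if $x$ is positive and $h$ rejects $x$, or if $x$ is negative and $h$ accepts a vertex of $Z$. A charged classifier errs on $x$, by (F1) and (F2).

**Lemma 3.1.** *Fix $p$, $x$ and $f^*$, and let $b$ be the mistake bit. Every $h$ in the pool satisfies*

$$\mathbb E[b]\le\beta\,\mathbb E\Big[\ln\frac{p'(h)}{p(h)}\Big]+44\alpha\cdot\mathbf 1[h\text{ is charged}].$$

*Moreover, if $x$ is negative and $Z\neq\emptyset$, then $\mathbb E[b]\ge1/5$.*

*Proof.* The main idea concerns a concept that rejects all of $Z$. Its expected reward at scale $\theta$ is proportional to the derivative of the mistake probability in $\theta$. Averaging over $\theta$ therefore gives a reward of order $\gamma$, whatever the unknown set $Z$ is.

For the details, write $g(h)=\ln(p'(h)/p(h))$. Since $y-y^2\le\ln(1+y)\le y$ for $y\ge-1/2$,

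$$g(h)\ge u(h)-u(h)^2-\bar u.\tag{1}$$

**Case 1: $x$ is positive.** A mistake requires that $x$ be rejected. If $x$ is eligible, this has probability at most

$$\frac1s\int_0^\infty\frac{\delta_x^2}{\theta^2+\delta_x^2}\,d\theta=\frac{\pi\delta_x}{2s}\le40\alpha\delta_x .$$

If $x$ is ineligible, then $40\alpha\delta_x>1$, so the same bound holds. By (1), $g(h)\ge\eta\delta_x-1.1\eta\,\mathbf 1[h(x)=0]$. The claim follows because $\beta\eta=40\alpha$.

**Case 2: $x$ is negative and $Z=\emptyset$.** By (F2) there is no mistake, and $p'=p$.

**Case 3: $x$ is negative and $Z\ne\emptyset$.** By (F2), $b=\max_{v\in Z}X_v$. Let

$$\psi(\theta)=\mathbb E[b\mid\theta]=1-\prod_{v\in Z}(1-r_v(\theta)).$$

Then $\psi(\theta)\ge\theta^2/(\theta^2+s^2)$. Hence $\psi(s)\ge1/2$ and $\mathbb E[b]\ge1-\pi/4>1/5$.

Given $\theta$, the expectation of $b(X_v-r_v)$ is $r_v(1-\psi)$ for $v\in Z$, and is $0$ for eligible $v\notin Z$. Also $\theta r_v'=2r_v(1-r_v)$, which gives $\theta\psi'=2(1-\psi)\sum_{v\in Z}r_v$. So the nonnegative numbers

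$$\sigma_v=\int_0^s r_v(\theta)(1-\psi(\theta))\frac{d\theta}{\theta}\qquad(v\in Z)$$

satisfy

$$\sum_{v\in Z}\sigma_v=\frac{\psi(s)-\psi(0^+)}2\le\frac12.\tag{2}$$

Call $h$ *ordinary* if $\kappa(h)\le40D$, and an *outlier* otherwise. This does not depend on the learner's coins in this round. For ordinary $h$,

$$\mathbb E[u(h)]=\gamma\sum_{v\in R_h\cap Z}\sigma_v.\tag{3}$$

Using $b\le1$ and the conditional independence of the $X_v$, we also have

$$\mathbb E[u(h)^2]\le\gamma^2s\sum_{v\in R_h}\int_0^\infty\frac{\delta_v^2}{(\theta^2+\delta_v^2)^2}\,d\theta=\frac\pi4\gamma^2s\,\kappa(h)\le\frac\gamma{20}.$$

For an outlier, $u(h)=\gamma b$. Thus $\gamma/5\le\mathbb E[u(h)]\le\gamma$ and $\mathbb E[u(h)^2]\le\gamma^2\le\gamma/20$.

Each vertex of $\Gamma(x)$ contributes at most $1$ to $\sum_hp(h)\kappa(h)$. By Markov's inequality, the outliers have total weight at most $1/40$. Together with (2) and (3), this gives

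$$\mathbb E[\bar u]\le\frac\gamma{40}+\gamma\sum_{v\in Z}\delta_v\sigma_v\le\frac\gamma{40}+\frac{\gamma s}2\le\frac\gamma{20}.$$

Now (1) yields $\mathbb E[g(h)]\ge\mathbb E[u(h)]-\gamma/10$ for every $h$. Since $\mathbb E[u(h)]\ge0$, we get $\beta\,\mathbb E[g(h)]\ge-1$. This suffices if $h$ is charged.

If $h$ is not charged, then $Z\subseteq R_h$. Every $v\in Z$ then has $\delta_v>0$, so $\psi(0^+)=0$ and the sum in (2) is at least $1/4$. Thus $\mathbb E[u(h)]\ge\gamma/5$, whether $h$ is ordinary or an outlier. It follows that $\beta\,\mathbb E[g(h)]\ge1\ge\mathbb E[b]$. ∎

### 3.2 Finite classes

**Theorem 3.2.** *For every finite class and every $\alpha\in[1,\sqrt{\Delta+1}]$, Algorithm 1 satisfies*

$$\mathbb E[M]\le44\,\alpha\,\mathsf{OPT}+\frac{400(\Delta+1)}\alpha\ln|\mathcal H|.$$

*Proof.* Apply Lemma 3.1 to a concept attaining $\mathsf{OPT}$, conditionally on the past, and sum over the rounds. The logarithms telescope to at most $\ln|\mathcal H|$. ∎

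### 3.3 Infinite classes

For $U\subseteq\mathcal H$, let $U_{v\to y}=\{h\in U:h(v)=y\}$. We use two facts from Littlestone (1988).

- Every nonempty $U$ of finite Littlestone dimension has a classifier $\mathrm{SOA}_U$ such that $\mathrm{SOA}_U(v)\ne y$ implies $\mathrm{Ldim}(U_{v\to y})<\mathrm{Ldim}(U)$.
- $\mathrm{Ldim}(\mathcal H)$ equals the optimal deterministic realizable mistake bound when agents cannot move.

**Theorem 3.3.** *If $\mathrm{Ldim}(\mathcal H)\le d$, then for every $\alpha\in[1,\sqrt D]$ there is a learner with $\mathbb E[M]=O(\alpha\,\mathsf{OPT}+(D/\alpha)\,d\ln(2D))$.*

*Proof.* Run Algorithm 1 on a growing pool of experts. Each expert holds a set $U\subseteq\mathcal H$ and uses the classifier $\mathrm{SOA}_U$, or an arbitrary classifier if $U=\emptyset$. Initially there is one expert, holding $\mathcal H$. Put $\varepsilon=1/(4\beta)$, and split weights after Step 6 as follows.

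- If $x$ is positive, each expert that rejects $x$ passes an $\varepsilon$ fraction of its weight to a new expert holding $U_{x\to1}$.
- If $x$ is negative and there was a mistake, then for each $v\in\Gamma(x)$, each expert passes an $\varepsilon/D$ fraction of its weight to a new expert holding $U_{v\to0}$.

Let $h^*$ attain $\mathsf{OPT}$. We follow one expert whose set contains $h^*$. Call a round *instructive* if this expert is charged and $h^*$ does not err.

In an instructive round with $x$ positive, $h^*(x)=1$, and we move to the child $U_{x\to1}$. In an instructive round with $x$ negative, the expert accepts some $v\in Z$, and $h^*(v)=0$. If the learner makes a mistake, we move to the child $U_{v\to0}$. In all other cases we stay with the same expert.

Every move lowers the Littlestone dimension, so there are at most $d$ moves. Whether a round is instructive is determined before its coins are tossed. By Lemma 3.1, such a round produces a move with probability at least $1/5$. The followed expert is therefore charged at most $\mathsf{OPT}+5d$ times in expectation.

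Splitting lowers the followed log-weight by at most $\ln(D/\varepsilon)$ when we move. When we stay, it lowers it by at most $2\varepsilon$, and only if the learner makes a mistake or $h^*$ errs. This log-weight starts at $0$ and is never positive. Summing Lemma 3.1 gives

$$\mathbb E[M]\le\beta\big(d\ln(D/\varepsilon)+2\varepsilon(\mathbb E[M]+\mathsf{OPT})\big)+44\alpha(\mathsf{OPT}+5d).$$

The theorem follows from $2\beta\varepsilon=1/2$ and $\alpha\le D/\alpha$. ∎

### 3.4 Tuning the parameter

*Proof of the upper bound in Theorem 2.2.* Theorems 3.2 and 3.3 both give $\mathbb E[M]\le C(\alpha L+DK/\alpha)$ for an absolute constant $C$. Run the learner in phases $k=0,1,\dots$, restarting it with $\alpha_k=\max\{1,2^{-k}\sqrt D\}$. Phase $k$ ends after $\lceil8CDK/\alpha_k\rceil$ mistakes, except that the first phase with $\alpha_k=1$ never ends.

Let $j$ be the first phase with $\alpha_j^2L\le DK$, or the last phase if there is none. The phases before $j$ cost $O(DK/\alpha_j)$ in total. By Markov's inequality, each phase $k\ge j$ ends with conditional probability at most $1/4$. If it is reached, its expected cost is at most $2^{k-j}C(\alpha_jL+DK/\alpha_j)$. Hence

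$$\mathbb E[M]=O(\alpha_jL+DK/\alpha_j).$$

If $L\le K$, then $j=0$ and this is $O(\sqrt D K)$. If $L>DK$, then $\alpha_j=1$ and it is $O(L)$. Otherwise $\alpha_j$ is within a factor $2$ of $\sqrt{DK/L}$, and it is $O(\sqrt{DLK})$. ∎

## 4 Mistake lower bounds

### 4.1 The construction

Let $n$ be the largest power of two with $2n\le\Delta$, so that $n\ge4$ and $n>\Delta/4$. Let $\mathbb F$ be the field with $n$ elements. Fix $d\ge5$ and put $\Lambda=(d-4)\ln n$.

The graph is a disjoint union of stars. There is one star $(t,\varphi)$ for every round $t\le T$ and every affine map $\varphi=(\varphi_1,\varphi_2):\mathbb F^d\to\mathbb F^2$. Each star has leaf set $\{1,2\}\times\mathbb F$.

The class is $\mathcal H=\{h_i:i\in\mathbb F^d\}$. On the star $(t,\varphi)$, the concept $h_i$ rejects the center and the two leaves $(1,\varphi_1(i))$ and $(2,\varphi_2(i))$. It accepts all other leaves.

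This class has size $n^d$ and Littlestone dimension at most $d$. To see the latter, maintain the affine subspace of indices consistent with the negative leaves seen so far. Predict $0$ exactly where all concepts in this subspace do. Each mistake lowers the dimension of the subspace.

The adversary has a parameter $q\in[1/n,1/2]$. It draws $I$ uniformly from $\mathbb F^d$. For each round $t$, it independently draws a uniform affine map $\varphi$ and uses the star $(t,\varphi)$. With probability $q$ the agent is the center. Otherwise the agent is a leaf, chosen in one of two ways.

- **Realizable adversary.** The leaf is uniform among those accepted by $h_I$, and $f^*=h_I$. Here we always take $q=1/\sqrt n$.
- **Agnostic adversary.** The leaf is uniform among all $2n$ leaves. The ground truth equals $h_I$, except that every leaf which arrives as an agent is positive.

Both adversaries fix $f^*$ and the sequence in advance. In a leaf round, the learner makes a mistake exactly when it rejects that leaf. In a center round, it avoids a mistake exactly when it rejects the center and both negative leaves.

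### 4.2 Randomized learners

**Lemma 4.1.** *Let $m$ be an integer with $1\le m\le\Lambda/(56q)$, and let $T=\lceil8m/q\rceil$. Against either adversary, every learner has $\Pr[M\ge m]\ge1/2$.*

*Proof.* The idea is that a learner which rejects a $y$ fraction of the leaves rejects both negative leaves with probability at most about $y^2$. The mistake bit of a center round then has entropy $O(y)$, while a leaf round costs about $y$. So the learner gains only $O(q)$ information per mistake. Using two negative leaves rather than one avoids a logarithmic loss here.

For the formal argument, fix the learner's coins. Let $S_t$ be the set of indices consistent with the first $t$ rounds. Every observation has the same likelihood under all indices consistent with it, so the posterior of $I$ is uniform on $S_t$.

Condition on a history with $|S_{t-1}|\ge n^4$. This fixes $\hat h_t$, and the new map $\varphi$ is independent of $I$. Let $\mu$ be the conditional probability of a mistake in round $t$. We claim that

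$$\mu\ge q/2\qquad\text{and}\qquad\mathbb E\Big[\ln\frac{|S_{t-1}|}{|S_t|}\Big]\le14q\mu.\tag{4}$$

For fixed $\varphi$, let $\rho$ be the law of $\varphi(I)$, and let $\xi$ be its Euclidean distance from the uniform law on $\mathbb F^2$. The values of a uniform affine map are uniform and pairwise independent. Therefore $\mathbb E_\varphi[\xi^2]\le1/|S_{t-1}|\le n^{-4}$.

Let $A_1,A_2\subseteq\mathbb F$ describe the leaves that $\hat h_t$ rejects in the two halves of the star $(t,\varphi)$. Put $y=(|A_1|+|A_2|)/(2n)$ and $z=\rho(A_1\times A_2)$. Since $|A_1||A_2|\le(ny)^2$, Cauchy–Schwarz gives

$$z\le y^2+ny\xi\le(y+n\xi/2)^2.$$

Writing $\bar y=\mathbb E_\varphi[y]$, we obtain

$$\mathbb E[z]\le\mathbb E[\sqrt z]\le\bar y+\frac1{2n}.\tag{5}$$

Under either adversary, an arriving leaf is rejected with probability at least $y-1/n$. A center causes a mistake with probability at least $1-z$. Hence

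$$\mu\ge(1-q)\max\{\bar y-1/n,\,0\}+q(1-\mathbb E[z]).$$

Using $1-q\ge q$ and (5), we get $\mu\ge q(1-\frac3{2n})\ge q/2$. Using $1-q\ge1/2$, we get $\bar y\le2\mu+1/n$. Since $1/n\le q\le2\mu$, (5) now gives $\mathbb E[\sqrt z]\le5\mu$.

Because the posteriors are uniform, the expectation in (4) is the mutual information between $I$ and the observation of round $t$. The map $\varphi$ and the choice between center and leaf are independent of $I$. The remaining contributions are as follows.

- **Center rounds.** The only further information is the mistake bit. It is constant if the center is accepted, and otherwise it equals $0$ with probability $z$. Its entropy is at most $z\ln(1/z)+z\le2\sqrt z$. The contribution is at most $2q\,\mathbb E[\sqrt z]\le10q\mu$.
- **Agnostic leaf rounds.** The leaf is independent of $I$ and determines the mistake bit. The contribution is $0$.
- **Realizable leaf rounds.** The leaf again determines the mistake bit. Its entropy is at most $\ln(2n)$, and is $\ln(2n-2)$ given $I$. The contribution is at most $\ln\frac n{n-1}\le2/n=2q^2\le4q\mu$.

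This proves (4).

Let $\tau$ be the first round after which $m$ mistakes have occurred, or $|S_t|<n^4$, or $t=T$. At most $m$ mistakes occur by time $\tau$. Summing (4) up to $\tau$ therefore gives

$$\mathbb E[\tau]\le\frac{2m}q,\qquad\mathbb E\Big[\ln\frac{n^d}{|S_\tau|}\Big]\le14qm .$$

By Markov's inequality, $\Pr[\tau=T]\le1/4$ and $\Pr[|S_\tau|<n^4]\le14qm/\Lambda\le1/4$. Outside these two events the learner has made $m$ mistakes. ∎

*Proof of the lower bound in Theorem 2.2.* For classes of size at most $N$, use $d=\lfloor\log_nN\rfloor\ge5$. For Littlestone classes, use the given $d$. In both cases $\Lambda=\Theta(K)$ and $n=\Theta(\Delta)$. We combine three bounds.

First, take the two constant concepts on $L+1$ isolated vertices, and present each vertex once with an independent uniform label. Then $\mathsf{OPT}\le L$, and every learner makes $(L+1)/2$ expected mistakes.

Second, the realizable adversary forces at least $\frac12\lfloor\sqrt n\,\Lambda/56\rfloor$ expected mistakes, by Lemma 4.1.

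Third, suppose that $\Lambda\le L\le n\Lambda$. Use the agnostic adversary with

$$q=\sqrt{\frac\Lambda{nL}}\in\Big[\frac1n,\frac12\Big],\qquad m=\Big\lfloor\frac{\sqrt{nL\Lambda}}{56}\Big\rfloor,$$

where we may assume $m\ge1$. The concept $h_I$ errs only when a leaf that it rejects arrives. Thus $\mathbb E[\mathsf{OPT}]\le T/n\le9m/(qn)\le L/4$. By Markov's inequality and Lemma 4.1, both $\mathsf{OPT}\le L$ and $M\ge m$ hold with probability at least $1/4$. Hence some fixed sequence with $\mathsf{OPT}\le L$ forces $m/4$ expected mistakes.

Outside the range $\Lambda\le L\le n\Lambda$, we have $\sqrt{nL\Lambda}\le\max\{L,\sqrt n\Lambda\}$. The first bound is always at least $1/2$, which absorbs the rounding. So the largest of the three bounds is $\Omega(L+\sqrt{nL\Lambda}+\sqrt n\Lambda)$. ∎

**Corollary 4.2.** *Let $\Delta\ge8$. Suppose that $\mathbb E[M]\le c_1\mathsf{OPT}+c_2\ln|\mathcal H|$ is achievable for all finite classes on graphs of maximum degree at most $\Delta$, where $c_1,c_2$ depend only on $\Delta$. Then*

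$$c_1=\Omega(1),\qquad c_2=\Omega(\sqrt\Delta),\qquad c_1c_2=\Omega(\Delta).$$

*Up to absolute constants, these conditions are also sufficient.*

*Proof.* Apply Theorem 2.2 with $L\to\infty$, with $L=0$, and with $L=\lceil(c_2/c_1)\ln N\rceil$ for large $N$, respectively. For sufficiency, we may assume $c_1\ge1$ and take $\alpha=\min\{c_1,\sqrt\Delta\}$ in Theorem 3.2. ∎

This answers the question of Sharma and Sun. The factor $\Delta$ can be removed from $\mathsf{OPT}$, but only if it stays in full on $\log|\mathcal H|$. The best factor common to both terms is $\Theta(\sqrt\Delta)$.

### 4.3 Deterministic learners

**Theorem 4.3.** *For $\Delta\ge8$ and classes of size at most $N$, where $N\ge\Delta^5$, the optimal deterministic mistake bound on sequences with $\mathsf{OPT}\le L$ is $\Theta(\Delta(L+\ln N))$.*

*Proof.* The upper bound is a small variant of the weighted vote of Sharma and Sun. Accept $v$ exactly when $\delta_v\le1/(2D)$. After a mistake on a positive $x$, halve the weights of the concepts that reject $x$. After a mistake on a negative $x$, halve the weights of the concepts that accept every vertex of $\Gamma(x)$ that the learner accepted.

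These two sets hold at least a $1/(2D)$ fraction and a $1/2$ fraction of the weight, respectively. By (F1) and (F2), all their members err. Hence $2^{-L}\le N(1-\frac1{4D})^M$, which gives the upper bound.

For the lower bound, use the construction of Section 4.1. Since the learner is deterministic, we can build the sequence by simulating it. In each round choose a star $(t,\varphi)$. If the learner rejects one of its leaves, present that leaf as positive. Otherwise present the center, which causes a mistake whichever two leaves are negative. Every round is a mistake. We choose $\varphi$ in one of two ways.

- **Realizable sequences.** While at least $n^4$ indices are consistent, choose $\varphi$ with $\xi\le n^{-2}$. Such a map exists by the second-moment bound in Lemma 4.1. Each leaf is then rejected by at most a $1/n+\sqrt n\,\xi\le2/n$ fraction of the consistent concepts. Since $1-2/n\ge e^{-4/n}$, this continues for at least $n\Lambda/4$ rounds.
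- **Agnostic sequences.** Use $\varphi(i)=(i_1,i_2)$ for $nL$ rounds. Each leaf is rejected by a $1/n$ fraction of the class, so some $h_i$ rejects at most $L$ of the presented leaves. Let $f^*$ be $h_i$ with those leaves made positive.

The larger of $n\Lambda/4$ and $nL$ is $\Omega(\Delta(L+\ln N))$. ∎

### 4.4 Comparison with strategic classification

In online strategic classification, agents move without changing their true labels, and the learner observes the position after the move. In that setting, Hutton, Melrod and Shao (2026) prove that randomized learners need $\Omega(d\Delta)$ realizable mistakes over a sufficiently long horizon. This is within a logarithmic factor of the deterministic bound $O(d\Delta\log\Delta)$ of Cohen et al. (2024). Our results show that the improvement model behaves differently: randomization saves a factor of $\Theta(\sqrt\Delta)$, however long the sequence is.

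## 5 Competing with the improvement loss alone

Sharma and Sun define their benchmark as the fewest mistakes of any concept. In their lower bound they evaluate it as

$$\mathsf{OPT}_{\rm post}=\min_{h\in\mathcal H}\sum_t\mathrm{Loss}(x_t;h)\le\mathsf{OPT}.$$

We show that when $\mathsf{OPT}_{\rm post}=0$, no learner can do better in the worst case than trying the concepts one at a time.

**Theorem 5.1.** *For every $N\ge2$ and $\epsilon>0$, there are a graph of maximum degree at most $3$ and a class of size $N$ with the following property. Every learner makes at least $(N-1)/2-\epsilon$ expected mistakes on some sequence with $\mathsf{OPT}_{\rm post}=0$. Conversely, $(N-1)/2$ expected mistakes always suffice on such sequences.*

*Proof.* For the converse, publish the concepts in uniformly random order, switching after each mistake.

For the lower bound, we force the learner to place a boundary somewhere on a path, although each location is used by only one concept. A *comb* consists of a path $v_0,\dots,v_N$ and a pendant vertex attached to each $v_j$. The graph consists of $T$ disjoint combs, one for each round. For $i=1,\dots,N$, the concept $h_i$ accepts all pendant vertices, and accepts $v_j$ exactly when $j\ge i$.

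A *test* specifies an agent and the ground truth on its comb.

- **Test $0$:** the agent is $v_0$, and only $v_0$ is negative.
- **Test $j$, for $1\le j\le N$:** the agent is $v_{j-1}$, and only $v_j$ is negative.
- **Test $N+1$:** the agent is $v_N$, and only $v_N$ is positive.

Every classifier incurs a loss on some test. Indeed, to pass tests $0$ and $N+1$ it must reject $v_0$ and accept $v_N$. It then rejects $v_{j-1}$ and accepts $v_j$ for some $j$, and so fails test $j$.

On the other hand, $h_i$ passes every test except test $i$. This is immediate for tests $0$ and $N+1$. For $i<j\le N$ it accepts the agent, which is positive. For $1\le j<i$ the agent moves to its pendant vertex, which is positive.

In a *reference run*, each round uses an independent uniform test. The *actual run* uses the same tests and the same learner coins, with one change. An index $I\in\{1,\dots,N\}$ is drawn uniformly, and whenever test $I$ is selected, its whole comb is made positive. Then $h_I$ has zero improvement loss in the actual run.

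The change affects the feedback only when test $I$ is selected and the learner rejects $v_{I-1}$ and accepts $v_I$. Such a round is a mistake in the reference run. The two runs therefore agree until the first reference mistake on test $I$.

The reference run is independent of $I$, and its first $k$ mistakes involve at most $k$ tests. Writing $M_{\rm ref}$ for its number of mistakes, we get

$$\Pr[M\ge k]\ge(1-k/N)\Pr[M_{\rm ref}\ge k].$$

Each reference round is a mistake with conditional probability at least $1/(N+2)$. So $\Pr[M_{\rm ref}\ge N-1]\to1$ as $T\to\infty$, uniformly over learners. Summing over $k=1,\dots,N-1$ gives $\mathbb E[M]\ge(N-1)/2-\epsilon$ for large $T$. ∎

### 5.1 Discussion

The agnostic analysis of Sharma and Sun requires that the best concept lose weight only in rounds counted by the benchmark. This fails for $\mathsf{OPT}_{\rm post}$, because a concept can reject a qualified agent and still incur no loss. It does hold if one counts every round in which the concept differs from $f^*$ somewhere on $\Gamma(x_t)$.

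Theorem 2.2, Corollary 4.2 and Theorem 4.3 remain true with that larger benchmark. The upper bounds carry over because it is at least $\mathsf{OPT}$. The lower bounds carry over because our comparison concepts agree with $f^*$ on $\Gamma(x_t)$ in every round in which they do not err.

## 6 Conclusion

We have determined, up to constants, how far randomization improves conservative online learning with improving agents. A learner benefits from occasionally rejecting vertices that almost all concepts accept, because doing so makes its mistakes informative. The cost of these rejections to qualified agents limits the gain to a factor of $\sqrt\Delta$.

We have not optimized constants, and we do not know whether the coefficient of $\mathsf{OPT}$ can be made $1$ with the same remaining terms. It would also be interesting to find the exact rate for classes smaller than $\Delta^5$, and a combinatorial dimension that gives the randomized mistake bound for each individual graph and class.

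## A Additional related work

- **Learning on graphs.** Biased majority votes and lower bounds on stars were used by Ahmadi, Blum and Yang (2023) for manipulating agents, and by Sharma and Sun (2025) for improving agents. Hutton, Melrod and Shao (2026) explore by occasionally publishing the all-positive classifier, which leads to bounds that depend on the horizon.

- **Learning from one bit.** Step 6 of Algorithm 1 is the Prod update of Cesa-Bianchi, Mansour and Stoltz (2007). The quantity $b(X_v-r_v)$ is a score-function estimator in the sense of Williams (1992). Random thresholds appear in the bandit submodular minimization algorithm of Hazan and Kale (2012).

- **Branching experts.** Splitting copies of an online learner according to guesses about missing feedback goes back to Auer and Long (1999). Cohen et al. (2024) apply it to strategic classification. Theorem 3.3 adapts this method.

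- **Affine classes.** Long (2017) uses linear functions over finite fields and pairwise independence to prove deterministic lower bounds under bandit feedback. Our stars use the same device to keep the negative leaves nearly uniform.
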